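# Asymptotic normality of the $L_1$-error of Geffroy's estimator through uniform spacings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Geffroy, Girard and Jacob on the asymptotic normality of the $L_1$-error of the piecewise constant estimator of a positive $\alpha$-Lipschitzian frontier, built from $n$ uniform points and $k_n$ cells. In distribution, the cell maxima are exactly monotone images of $k_n$ uniform spacings, and an elementary density inequality replaces these spacings by independent exponential variables. No point process or moment expansion is needed, and the only limit theorem used is Lyapunov's. The assumption $n=O(k_n^{1+\alpha})$ is unchanged, so the optimal rate is covered, while $k_n=o(n/\log n)$ is weakened to $k_n=o(n)$.

**Key words:** Frontier estimation, extreme values, uniform spacings, total variation, central limit theorem.

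## 1 Introduction

The estimator studied here goes back to Geffroy [3]. Let $f$ be a strictly positive continuous function on $[0,1]$, and let $(X_i,Y_i)$, $i=1,\dots,n$, be independent points, uniformly distributed on
$$D=\{(x,y): 0\le x\le 1,\ 0\le y\le f(x)\}.$$
The area of $D$ is denoted by $1/c$. Cut $[0,1]$ into $k=k_n$ intervals $I_r=[(r-1)/k,r/k)$, the last one being closed, and put
$$U_r=\max\{Y_i: X_i\in I_r\},\qquad \max\varnothing=0.$$
The estimator $f_n$ takes the value $U_r$ on $I_r$, and its $L_1$-error is
$$\Delta_n=\int_0^1|f_n(x)-f(x)|\,dx.$$

When the sample is replaced by a Poisson process, the cell maxima are independent. In that model, Girard and Jacob [5] derived the asymptotic normality of the $L_1$-error from estimates of three moments in each cell. Geffroy, Girard and Jacob [4] then treated a sample of fixed size, by enclosing it between two Poisson processes and estimating the gap between the two resulting estimators. Theirs is the only earlier proof that we know of. The same enclosure is applied to kernel estimators in [6]. Pointwise limit theorems for smoothed cell maxima can be found in [7, 8].

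Our starting point is that the joint distribution function of the $U_r$ becomes, after a change of variable in each cell, the joint survival function of $k$ uniform spacings. This identity is exact, whatever the shape of $f$. The other ingredients are classical. For the law of the spacings, see Pyke [9]. Diaconis and Freedman [1] showed that $o(n)$ coordinates of a uniform point of the $n$-dimensional simplex are close in total variation to independent exponential variables. We prove both facts in the form needed. Our contribution is the reduction to spacings, together with a pointwise inequality which replaces the moment calculations of [4, 5].

We say that $f$ is $\alpha$-Lipschitzian, $0<\alpha\le1$, if $|f(x)-f(x')|\le L|x-x'|^\alpha$ for some constant $L$. We write $z_+=\max(z,0)$, and $u_n\asymp v_n$ when $u_n=O(v_n)$ and $v_n=O(u_n)$.

**Theorem 1** *Let $f$ be strictly positive and $\alpha$-Lipschitzian, and suppose that $k_n=o(n)$ and $n=O(k_n^{1+\alpha})$. There is a positive sequence $s_n\asymp1$ such that, in distribution,*
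$$\frac{nc}{s_n\sqrt{k_n}}\big(\Delta_n-E(\Delta_n)\big)\to\mathcal N(0,1)\quad\text{as } n\to\infty. \tag{1}$$
*If $n=o(k_n^{1+\alpha})$, then (1) holds with $s_n=1$.*

This contains Theorem 1 of [4], where $k_n=o(n/\log n)$ is assumed.

Section 2 relates the cell maxima to spacings, and the spacings to exponential variables. Section 3 treats the exponential variables, and Section 4 deduces the theorem. Section 5 compares the argument with the earlier one and records some by-products.

## 2 Some preliminaries

In this section the integers $1\le k<n$ are fixed. Let $T=(T_1,\dots,T_k)$ have the density
$$p_k(t)=\Big(1-\frac{\tau}{n}\Big)_+^{n-k}\ \prod_{j=0}^{k-1}\Big(1-\frac jn\Big),\qquad t\in[0,\infty)^k,\quad \tau=t_1+\dots+t_k.$$
Integrate in one variable at a time. Each integration raises the exponent by one and cancels the last remaining factor of the product, so that
$$P(T_1\ge u_1,\dots,T_k\ge u_k)=\Big(1-\frac{u_1+\dots+u_k}{n}\Big)_+^n,\qquad u_1,\dots,u_k\ge0. \tag{2}$$
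The case $u=0$ confirms that $p_k$ is a probability density. By (2), each $T_r$ has density $p_1$ and mean $n/(n+1)$. One recognizes in $T/n$ the first $k$ spacings of $n$ uniform points of $[0,1]$.

Let $m_r$ and $M_r$ be the infimum and the supremum of $f$ on $I_r$. The expected number of points of the $r$-th cell above the level $y$ is
$$a_r(y)=nc\int_{I_r}(f(x)-y)_+\,dx,\qquad 0\le y\le M_r.$$
This function is continuous and strictly decreasing, and $a_r(M_r)=0$. For $t\ge0$, define $q_r(t)\in[0,M_r]$ by $a_r(q_r(t))=\min(t,a_r(0))$. Then, for $0\le y\le M_r$,
$$q_r(t)\le y\iff t\ge a_r(y). \tag{3}$$

**Lemma 1** *The vectors $(U_1,\dots,U_k)$ and $(q_1(T_1),\dots,q_k(T_k))$ have the same distribution.*

**Proof.** Both take their values in $\prod_r[0,M_r]$. Let $(y_1,\dots,y_k)$ belong to this set. We have $U_r\le y_r$ for all $r$ exactly when the sample avoids the disjoint regions $\{(x,y)\in D: x\in I_r,\ y>y_r\}$, whose probabilities are $a_r(y_r)/n$. Hence, by (2) and (3),
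$$P(U_r\le y_r\text{ for all }r)=\Big(1-\frac1n\sum_{r=1}^k a_r(y_r)\Big)^n=P\big(q_r(T_r)\le y_r\text{ for all }r\big).\qquad\blacksquare$$

Let $\xi=(\xi_1,\dots,\xi_k)$ have independent exponential coordinates of mean $1$. Up to normalization and constants, part (i) below is due to Diaconis and Freedman [1], and so is the method of bounding the ratio of the densities.

**Lemma 2** *(i) For every Borel set $A\subset\mathbb R^k$,*
$$|P(T\in A)-P(\xi\in A)|\le k/n.$$
*(ii) If $h$ is measurable and $0\le h(t)\le t+b$ for all $t\geq 0$, then*
$$|E\,h(T_r)-E\,h(\xi_r)|\le(b+2)/n.$$

**Proof.** Both parts follow from the inequality
$$(1-k/n)\,p_k(t)\le e^{-\tau}, \tag{4}$$
whose right side is the density of $\xi$. To prove it we may assume $\tau<n$. The bound $z\le e^{z-1}$ at $z=(n-\tau)/(n-k)$ gives
$$(1-\tau/n)^{n-k}\le(1-k/n)^{n-k}e^{k-\tau}.$$
Since $\log(1-x/n)$ decreases in $x$,
$$\prod_{j=1}^k(1-j/n)\le\exp\int_0^k\log(1-x/n)\,dx=(1-k/n)^{-(n-k)}e^{-k}.$$
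The product of these two inequalities is (4).

(i) Integrating (4) over $A$ gives $P(T\in A)-P(\xi\in A)\le k/n$. The complement of $A$ gives the opposite bound.

(ii) By (4) with $k=1$, the function $\rho(t)=e^{-t}-(1-1/n)p_1(t)$ is nonnegative on $[0,\infty)$. It satisfies $\int\rho(t)\,dt=1/n$ and $\int t\rho(t)\,dt=2/(n+1)$. Therefore
$$E\,h(\xi_r)-E\,h(T_r)=\int_0^\infty h(t)\rho(t)\,dt-\frac1nE\,h(T_r)$$
is a difference of two numbers of $[0,(b+2)/n]$. ■

## 3 The exponential case

Define
$$h_r(t)=nc\int_{I_r}|f(x)-q_r(t)|\,dx,\qquad S_n=\sum_{r=1}^kh_r(T_r),\qquad S_n^*=\sum_{r=1}^kh_r(\xi_r).$$
By Lemma 1, $nc\Delta_n$ is distributed as $S_n$. This section deals with $S_n^*$, whose terms are independent. Put
$$b_n=\frac{cLn}{k^{1+\alpha}},\qquad \mu_n=\frac{cn}{k}\,\min_{[0,1]}f.$$
The next lemma is all that we need to know about $h_r$. It shows in particular that $h_r(t)=t$ for $b_n\le t\le\mu_n$.

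**Lemma 3** *If $f$ is $\alpha$-Lipschitzian, then for all $r$ and all $t\ge0$,*
$$-(t-\mu_n)_+\le h_r(t)-t\le b_n\mathbf 1_{\{t<b_n\}}.$$

**Proof.** From $|z|=z_++(-z)_+$ and the definition of $q_r$,
$$h_r(t)=\min(t,a_r(0))+nc\int_{I_r}(q_r(t)-f(x))_+\,dx.$$
As $a_r(0)\ge\mu_n$, the first term lies between $t-(t-\mu_n)_+$ and $t$. The second term is nonnegative and at most $nc(M_r-m_r)/k\le b_n$. Likewise $a_r(m_r)\le nc(M_r-m_r)/k\le b_n$. So for $t\ge b_n$, (3) gives $q_r(t)\le m_r$, and the second term vanishes. ■

**Lemma 4** *Under the assumptions of Theorem 1, $\sigma_n=(\operatorname{Var}(S_n^*)/k)^{1/2}$ satisfies $\sigma_n\asymp1$, and*
$$\frac{S_n^*-E(S_n^*)}{\sigma_n\sqrt k}\to\mathcal N(0,1).$$
*If moreover $n=o(k^{1+\alpha})$, then $\sigma_n\to1$.*

**Proof.** The assumptions give $k\to\infty$, $\mu_n\to\infty$ and $B=\sup_nb_n<\infty$. Let $W_r=h_r(\xi_r)$. By Lemma 3, $0\le W_r\le\xi_r+B$, so the first three moments of $W_r$ are bounded uniformly in $n$ and $r$. As soon as $\mu_n\ge B+1$, we have $h_r(t)=t$ on $[B,B+1]$, whence
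$$\operatorname{Var}(W_r)\ge\int_B^{B+1}(t-E(W_r))^2e^{-t}\,dt\ge\frac{e^{-B-1}}{12}.$$
Thus $\sigma_n\asymp1$ and
$$\frac{1}{(\sigma_n\sqrt k)^3}\sum_{r=1}^kE|W_r-E(W_r)|^3=O(k^{-1/2})\to0. \tag{5}$$
This is Lyapunov's condition, and the asymptotic normality follows.

Finally, $\xi_r$ has standard deviation $1$, and $E\big((\xi_r-\mu_n)_+^2\big)=2e^{-\mu_n}$. The triangle inequality in $L_2$ and Lemma 3 give
$$\big|\operatorname{Var}(W_r)^{1/2}-1\big|\le\|W_r-\xi_r\|_2\le b_n+\sqrt2\,e^{-\mu_n/2}.$$
If $n=o(k^{1+\alpha})$, then $b_n\to0$, and so $\sigma_n\to1$. ■

## 4 Proof of the main result

Take $n$ large enough that $k<n$ and $\sigma_n>0$. By Lemma 2(i), the distribution functions of $S_n$ and $S_n^*$ differ everywhere by at most $k/n$, which tends to $0$. Lemma 4 therefore gives
$$\frac{S_n-E(S_n^*)}{\sigma_n\sqrt k}\to\mathcal N(0,1).$$
Since $0\le h_r(t)\le t+B$, Lemma 2(ii) gives
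$$|E(S_n)-E(S_n^*)|\le(B+2)\,k/n\to0, \tag{6}$$
so we may center at $E(S_n)$ instead. As $nc\Delta_n$ is distributed as $S_n$, this is (1) with $s_n=\sigma_n\asymp1$; for the finitely many discarded values of $n$, put $s_n=1$. If $n=o(k^{1+\alpha})$, then $\sigma_n\to1$ and (1) holds with $s_n=1$ throughout. ■

## 5 Discussion

**1) Comparison with the earlier proof:** As in [4, 5], normality ultimately comes from a sum of independent cell errors. The idea of bounding the variance from below on an event where the cell maximum does not exceed $m_r$ is also taken from [4, Lemma 6]. The simplification lies in two places.

- The passage to independent variables in [4, Lemmas 1–3] requires two auxiliary processes, a tuned gap between their intensities, a Poisson tail bound, and an estimate of the expected difference of their maxima. Here it rests on the identity of Lemma 1 and the inequality (4). Neither involves a tuning parameter or the Lipschitz condition.
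- The moment estimates and the conditional variance calculation of [4, Lemmas 5 and 6], the former being quoted from [5], are replaced by the deterministic Lemma 3. That inequality gives the moment bounds, the variance lower bound and the limit $\sigma_n\to1$.

**2) Speed of convergence:** For a standardized sum of independent variables, the Berry–Esseen theorem [2, Section XVI.5] bounds the uniform distance to the standard normal distribution function $\Phi$ by an absolute constant times the ratio in (5). Lemma 2(i) adds at most $k/n$ to this distance, and the change of centering (6) adds $O(\sqrt k/n)$. This proves the following.

**Corollary 1** *Under the assumptions of Theorem 1, with $\sigma_n$ as in Lemma 4,*
$$\sup_{x\in\mathbb R}\Big|P\Big(\frac{nc}{\sigma_n\sqrt{k_n}}(\Delta_n-E(\Delta_n))\le x\Big)-\Phi(x)\Big|=O\Big(\frac1{\sqrt{k_n}}+\frac{k_n}{n}\Big).$$

**3) An explicit centering:** Integrating Lemma 3 against $e^{-t}$ gives $-e^{-\mu_n}\le E(W_r)-1\le b_n^2$. Together with (6), this yields
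$$|nc\,E(\Delta_n)-k|\le k\big(b_n^2+e^{-\mu_n}+(B+2)/n\big).$$
The right side is $o(\sqrt k)$ when $k=o(n/\log n)$ and $n=o(k^{3/4+\alpha})$. We thus recover Corollary 2 of [4] with no separate computation of the mean.

**Corollary 2** *Let $f$ be strictly positive and $\alpha$-Lipschitzian, with $k_n=o(n/\log n)$ and $n=o(k_n^{3/4+\alpha})$. Then $(nc\Delta_n-k_n)/\sqrt{k_n}\to\mathcal N(0,1)$.*

**4) Other statistics of the cell maxima:** For a Poisson process of intensity $nc$ on $D$, the joint distribution function of the cell maxima is $\exp(-\sum_ra_r(y_r))$. By (3), it is also that of $(q_1(\xi_1),\dots,q_k(\xi_k))$. Lemma 4 is therefore a new proof of the Poisson limit theorem of [5]. Moreover, by Lemmas 1 and 2(i), for any positive continuous $f$ and any $k<n$, the probabilities of an event determined by the cell maxima differ by at most $k/n$ between the two models. When $k_n=o(n)$, every limit law for a function of the cell maxima thus passes from one model to the other, with the same centering and scaling.
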